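# One Prompt Suffices: Solving Unregularized Single Layer Attention Regression Globally in Least Squares Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting an attention layer to a given input and output is a basic task in the training of large language models. For one layer and one sequence, the objective is
$$L(X,Y)=\|D(X)^{-1}\exp(AXA^\top)AY-B\|_F^2 ,$$
where $A,B\in\mathbb R^{n\times d}$ are given, $X,Y\in\mathbb R^{d\times d}$ are unknown, and $D(X)$ normalizes the rows. Gao, Song, Wang and Yin minimize a regularized version of $L$ in time at least quadratic in $n$, from a starting point assumed to be close to a local minimizer.

We give an algorithm that needs no regularizer and no starting point. Suppose that $A$ consists of $n\ge d^{2+\gamma}$ Gaussian tokens, and that $B$ is produced by an unknown layer with logits of constant order, well-conditioned $X$ and invertible $Y$. The algorithm recovers both matrices, and reaches the global minimum, to accuracy $\epsilon$ in $\widetilde O(\mathcal T_{\rm mat}(n,d,d)\log(1/\epsilon))$ time. Up to logarithmic factors this is the cost of ordinary least squares, and it is polynomially less than the cost of writing down the attention matrix. For polynomially ill-conditioned $X$, a polynomially longer prompt suffices.

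An infinitely long Gaussian prompt reveals only the product $XY$. We separate the two factors by using the sampling fluctuation of the one prompt that is given.

## 1 Introduction

Large language models (LLMs) are built from attention layers [VSP+17]. A layer has two sets of weights. The matrix $X=QK^\top$ decides which tokens are averaged, and the matrix $Y=V$ transforms the average. Gao, Song, Wang and Yin [GSWY23] posed the problem of fitting both at once. We state it in the self-attention form that motivates their work.

**Definition 1.1 (Attention optimization).** Given $A,B\in\mathbb R^{n\times d}$, let $D(X):=\mathrm{diag}(\exp(AXA^\top)\mathbf 1_n)$, where $\exp$ acts entrywise, and let
$$\mathrm{Att}(X,Y):=D(X)^{-1}\exp(AXA^\top)AY .$$
The task is to minimize $L(X,Y):=\|\mathrm{Att}(X,Y)-B\|_F^2$ over $X,Y\in\mathbb R^{d\times d}$.

Write $\mathcal T_{\rm mat}(a,b,c)$ for the cost of an $a\times b$ by $b\times c$ matrix product, and $\omega$ for the matrix multiplication exponent. The approximate Newton method of [GSWY23] takes time
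$$\widetilde O\big((\mathcal T_{\rm mat}(n,n,d)+\mathcal T_{\rm mat}(n,d,d)+d^{2\omega})\log(1/\epsilon)\big).$$
Its analysis adds a quadratic penalty that dominates the Hessian of $L$, and assumes a starting point near a local minimizer. It therefore leaves the following question open.

> *If $B$ is the output of an attention layer on $A$, can the layer be found efficiently from this one pair?*

For Gaussian tokens we show that it can.

**Theorem 1.2 (Informal version of Theorem 9.2).** *Fix $\gamma\in(0,1]$. Let $A$ have independent standard Gaussian entries, and let $B=\mathrm{Att}(X_*,Y_*)$ with $Y_*$ invertible. Suppose that*
$$\|X_*\|=O(d^{-1/2}),\qquad \|X_*\|_F=\Omega(1),\qquad |\mathrm{tr}X_*|=O(1),\qquad \sigma_{\min}(X_*)\ge \frac1{\kappa\sqrt d},$$
*and that $(\kappa^2d)^{2+\gamma}\le n\le\exp(d^{o(1)})$. There is a deterministic algorithm that runs in $\widetilde O(\mathcal T_{\rm mat}(n,d,d)\log(1/\epsilon))$ time and, with probability $1-1/\mathrm{poly}(d)$ over $A$, recovers $X_*$ and $Y_*$ and fits $B$ to relative accuracy $\epsilon$.*

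The scale of $X_*$ is the usual $1/\sqrt d$ scaling of attention, under which a typical logit has constant size. For example, take $X_*=QK^\top/\sqrt d$, where $Q$ and $K$ have independent $N(0,1/d)$ entries. With probability $0.99$ this matrix qualifies with $\kappa=\mathrm{poly}(d)$.

Since $d\le\sqrt n$, the running time is $\widetilde O(n^{1.69}\log(1/\epsilon))$. The formal theorem also allows logits whose standard deviation is a small multiple of $\sqrt{\log d}$, and it tolerates inverse polynomial errors in $B$.

The guarantee is average-case. It concerns Gaussian tokens of known covariance and weights of full rank, whereas the local analysis of [GSWY23] is stated for deterministic bounded inputs. We do not know whether $d^2$ tokens are necessary for an efficient algorithm.

| Work | Data | Guarantee |
|---|---|---|
| [GSWY23] | one sequence | local minimizer of a regularized loss, from a warm start |
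| [CL24] | polynomially many random sequences | inverse polynomial prediction error |
| [BSHK26] | $O(d^2)$ chosen sequences | exact weights |
| [GSB26] | one Gaussian sequence, linear target | convergence to a statistical error floor |
| This paper | one Gaussian sequence | both matrices and the global minimum, to any accuracy |

**Relationship with linear attention.** As $n\to\infty$, attention on Gaussian tokens tends to the linear map $A\mapsto AXY$ [CACP25, BB25]. All pairs $(X_*G,G^{-1}Y_*)$ with $G$ invertible have the same limit. So the limit leaves $d^2$ of the $2d^2$ unknowns undetermined. They affect each row of the output only through a correction of relative size about $\sqrt{d/n}$. That correction is usually bounded as an error term, and we use it as the signal.

**Relationship with tensor isomorphism.** The quadratic part of the correction is the empirical third moment tensor of the tokens, written in an unknown basis. We can compute the same tensor in the standard basis from $A$. The change of basis between the two copies is approximately $X_*^\top$.

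**Roadmap.** Section 2 reviews related work, and Section 3 outlines the proof. Section 4 fixes the model and collects standard tools. Section 5 bounds the fluctuation of attention around its linear limit. Section 6 extracts a tensor from $B$, and Section 7 turns it into an initial point. Section 8 studies the Jacobian of the fitting problem. Section 9 proves the main theorem and a limit on the tolerable noise.

## 2 Related Work

**Attention optimization.** Regularized Newton methods were developed for softmax regression in [DLS23] and for the joint problem in [GSWY23]. Alman and Song [AS23, AS24] study the cost of approximating one forward pass or one gradient. These results do not locate a global minimizer of $L$.

**Learning attention.** Chen and Li [CL24] learn a non-degenerate multi-head layer from many independent Boolean sequences. Exact recovery is known when the learner chooses the inputs, for one head [BSHK26] and for several [KK26]. These methods vary the set of keys from one example to the next. In Definition 1.1, all rows share the same keys.

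**Long prompts.** The Gaussian linear limit appears in [CACP25], and rates of convergence are studied in [BB25, Yan26]. Goel, Soltanolkotabi and Bartlett [GSB26] use the limit to prove global convergence of a preconditioned method on a linear target, up to a statistical floor.

**Isomorphism problems.** Average-case tensor isomorphism has been studied over finite fields [GQT20] and under orthogonal and unitary actions [CEMQ26]. Extending an isomorphism from a few generators is a classical idea in group isomorphism [Mil78]. Ding and Li [DL22] match correlated Gaussian matrices by repeatedly squaring the number of paired features. Section 7 adapts these two ideas.

**Other tools.** We estimate derivatives by Stein's identity, as in [JSA15]. We use adaptive Gaussian conditioning, as in [Bol14]. We eliminate the linear variable by a form of variable projection [GP73].

## 3 Technique Overview

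Let $W=X_*^\top$, and let $a_j$ and $b_j$ be the rows of $A$ and $B$.

### 3.1 Analysis

**The fluctuation field.** We have $b_j=Y_*^\top(Wa_j+n^{-1/2}f(Wa_j))$ for a vector field $f$ that is computable from $A$. Its constant term is the scaled mean $\mu$ of the tokens. Its quadratic term is essentially their third Hermite moment $T$, which defines a commutative product $\bullet$ on $\mathbb R^d$.

**A hidden copy of the product.** We regress $B$ on $A$ and divide by the fitted slope, which cancels $Y_*$. The intercept gives a vector $\mu'$, and the residuals give a product $\star$. For a matrix $N$ very close to $W$, they satisfy $N\mu'\approx\mu$ and $N(x\star y)\approx Nx\bullet Ny$.

**One generator is enough.** Repeated products of $\mu$ span $\mathbb R^d$ after $O(\log\log d)$ rounds. Forming the same products from $\mu'$ reveals $N$. Each round multiplies the error by a constant, so the total loss is polylogarithmic.

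**A large basin.** Projecting away the columns of $A$ and $B$ removes both $Y$ and the linear limit from the equations. We show that the remaining system is well conditioned near $W$, even on $\widetilde O(d)$ rows. The reason is that, in high Hermite degrees, the contributions of different keys are almost orthogonal.

### 3.2 Algorithm

**Overall time.** There are three stages.

- One least squares fit takes $O(\mathcal T_{\rm mat}(n,d,d))$ time.
- Generating the two bases takes $O(\mathcal T_{\rm mat}(n,d,d)\log\log d)$ time.
- Gradient descent takes $\widetilde O(\log(1/\epsilon))$ steps. Each step evaluates $\widetilde O(d)$ queries against all $n$ keys, in $\widetilde O(\mathcal T_{\rm mat}(n,d,d))$ time.

## 4 Preliminary

Section 4.1 defines the instances, and Section 4.2 lists the probabilistic facts that we use.

**Notation.** We write $|x|$ for the Euclidean norm, $\circ$ for the entrywise product, and $\dagger$ for the pseudoinverse. The subscript $[m]$ selects the first $m$ rows of a matrix.

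For a matrix or tensor, $\|\cdot\|$ is the supremum of the associated multilinear form over unit vectors. For tensors of bounded order, a net of $e^{O(d)}$ tuples determines this norm within a factor of two. For a 3-tensor, $T[u,v]$ is the vector obtained by fixing two arguments.

The vectors $q,q',a,a'$ are independent $N(0,I_d)$ samples, independent of $A$. "With high probability" (whp) means with probability $1-O(n^{-10})$.

We count real arithmetic operations, exponentials and square roots. We take $\mathcal T_{\rm mat}(n,d,d)=nd^{\omega-1}$ for any achievable exponent $\omega>2$. Inversion and QR factorization of $O(d)\times O(d)$ matrices cost $O(d^\omega)$ [DDH07].

### 4.1 General Definitions

**Definition 4.1 (Planted instance).** Fix $\gamma\in(0,1]$ and a sufficiently small $c=c(\gamma)>0$. Let $d\ge2$, let $\beta,\kappa\ge1$, and put $\Lambda:=e^{\beta^2}\log n$. We assume the following.

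- The rows $a_1,\dots,a_n$ of $A$ are independent $N(0,I_d)$ vectors.
- $X_*$ is a fixed matrix with $\|X_*\|\le\beta/\sqrt d$, $\|X_*\|_F\ge1/\beta$, $|\mathrm{tr}X_*|\le\beta$ and $\sigma_{\min}(X_*)\ge1/(\kappa\sqrt d)$.
- $B=\mathrm{Att}(X_*,Y_*)+EY_*$, where $Y_*$ is invertible and $\|E\|_F\le n^{-4}$. The error $E$ may depend on $A$.
- $n\ge(\kappa^2d)^{2+\gamma}$ and $\Lambda\le d^{\,c}$.

These conditions are in force throughout. Tokens with a known covariance $\Sigma\succ0$ reduce to this case on replacing $(A,X,Y)$ by $(A\Sigma^{-1/2},\Sigma^{1/2}X\Sigma^{1/2},\Sigma^{1/2}Y)$.

We write $x\lesssim y$ if $x\le\Lambda^Cy$ for a constant $C$ that depends only on $\gamma$. The constant $c$ is chosen after all these exponents. Hence $d$ is large, and a fixed power of $\Lambda$ times a fixed negative power of $d$ is as small as we need.

Put
$$W:=X_*^\top,\qquad \theta_j:=Wa_j,\qquad \tau:=100\beta\sqrt{\log n},\qquad R:=e^{2\tau},\qquad \eta:=d^{-\gamma/5}.$$
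The AM-GM inequality gives $R\lesssim n^{\gamma/40}$. Also $\kappa^2d/\sqrt n\le n^{-\gamma/6}$ and $(d/n)^{1/4}\le n^{-1/8}$. Therefore
$$R\kappa^2d/\sqrt n+R(d/n)^{1/4}+d^{-1/4}\lesssim\eta. \tag{1}$$

Finally, let
$$\mathrm{att}(\theta):=\frac{\sum_ie^{\langle\theta,a_i\rangle}a_i}{\sum_ie^{\langle\theta,a_i\rangle}},$$
and let $M(Z)\in\mathbb R^{n\times d}$ have rows $\mathrm{att}(Za_j)$. Then $\mathrm{Att}(X,Y)=M(X^\top)Y$.

### 4.2 Basic Facts

**Fact 4.2 (Gaussian estimates [BLM13, DS01, Jan97]).**

- **Part 1.** A 1-Lipschitz function of $q$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- **Part 2.** With probability at least $1-2e^{-t^2/2}$, the $\min(k,l)$ singular values of a $k\times l$ standard Gaussian matrix lie between $|\sqrt k-\sqrt l|-t$ and $\sqrt k+\sqrt l+t$.
- **Part 3.** With probability at least $1-2e^{-t}$, we have $|q^\top Wq-\mathrm{tr}W|\le2\|W\|_F\sqrt t+2\|W\|t$.
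- **Part 4.** For polynomials in $q$ of fixed degree and fixed $r\ge2$, the $L^r$ and $L^2$ norms agree up to a constant.

Let $\theta=Wq$ and $\theta'=Wq'$. For every unit vector $u$ and fixed $r$, we have
$$\mathbb E e^{r|\theta|^2}\lesssim1,\qquad \|\langle\theta,\theta'\rangle\|_{L^r}+\|\langle u,\theta\rangle\|_{L^r}\lesssim d^{-1/2},\qquad \Pr[|\theta|\ge2\beta]\le e^{-d/2}. \tag{2}$$
The first bound follows from $\mathbb Ee^{r|\theta|^2}=\det(I-2rW^\top W)^{-1/2}$, and the others from Parts 4 and 1.

We also use the following whp events without comment. All $|a_i|$ are at most $2\sqrt d$. The singular values of $[\mathbf 1_n,A]$ lie in $[\sqrt n/2,2\sqrt n]$. For a given $m\ge64d$, those of $A_{[m]}$ lie in $[\sqrt m/2,2\sqrt m]$.

**Fact 4.3.** *Let $\xi_1,\dots,\xi_n$ be independent copies of a real variable $\xi$ with $\|\xi\|_{L^r}\le Hr^{3/2}$ for all $r\ge2$. Let $\max(4,\log n)\le s\le n$. With probability at least $1-e^{-s}$,*
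$$\Big|n^{-1/2}\sum_i(\xi_i-\mathbb E\xi)\Big|\le O(\sqrt s)\cdot\big(\|\xi\|_{L^2}+H(s/n)^{1/4}+Hs/\sqrt n\big).$$

*Proof.* By symmetrization and [Lat97, Corollary 2], the $L^s$ norm of the centered sum is at most a constant times $\sup_{2\le r\le s}(s/r)(n/s)^{1/r}\|\xi\|_{L^r}$. Both $(n/s)^{1/r}\|\xi\|_{L^r}$ and $r^{1/2}(n/s)^{1/r}$ are log-convex in $1/r$. Use the first on $[2,4]$ and the second on $[4,s]$. Only the endpoints matter, and they give $O(\sqrt{sn}\|\xi\|_{L^2}+Hs^{3/4}n^{1/4}+Hs^{3/2})$. Apply Markov's inequality. ∎

**Fact 4.4.** *Let $Z$ be a random positive semidefinite $k\times k$ matrix with $\mathbb EZ\succeq\lambda I$ and $\|\mathbb EZ^2\|\le v$. The average of $m$ independent copies is $\succeq\lambda I/2$, except with probability $k\exp(-m\lambda^2/(8v))$.*

*Proof.* Since $e^{-sZ}\preceq I-sZ+s^2Z^2/2$, we have $\log\mathbb Ee^{-sZ}\preceq(-s\lambda+s^2v/2)I$. Insert this into the master tail bound [Tro12, Theorem 3.6] with $s=\lambda/(2v)$. ∎

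**Fact 4.5 (Decoupling [dlPM95]).** *Let $(a_j')$ be an independent copy of $(a_j)$, and let $k$ take values in a Banach space. For an absolute constant $C$ and all $t>0$,*
$$\Pr\Big[\Big\|\sum_{i\ne j}k(a_j,a_i)\Big\|\ge Ct\Big]\le C\Pr\Big[\Big\|\sum_{i\ne j}k(a'_j,a_i)\Big\|\ge t\Big].$$

## 5 The Fluctuation Field

Section 5.1 defines the field, and Section 5.2 bounds it uniformly. Section 5.3 compares its average derivatives with its derivatives at zero.

### 5.1 Helpful Definitions

Fix a piecewise polynomial $C^4$ function $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define
$$w(\theta,a):=e^{\langle\theta,a\rangle-|\theta|^2/2},\qquad g^\circ:=w-1,\qquad g:=\zeta\Big(\frac{|\theta|^2}{4\beta^2}\Big)\Big(\zeta\Big(\frac{\langle\theta,a\rangle}{\tau}\Big)w-1\Big),$$
$$G(\theta):=n^{-1/2}\sum_{i=1}^ng(\theta,a_i),\qquad f(\theta):=\frac{\nabla G(\theta)}{1+n^{-1/2}G(\theta)}.$$
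Let $G_>$ be the part of the sum $G$ over $i>m$, for a deterministic $m\le n/2$ chosen in Section 8. The cutoffs make these functions globally smooth and bounded. They will be inactive at the true solution.

**Lemma 5.1.** *Let $p\le4$, let $u_1,\dots,u_p$ be unit vectors, and let $\partial$ be the derivative in $\theta$ along these directions. Then:*

- **Part 1.** *$|\partial g(\theta,a)|\lesssim R\prod_l(1+|\langle u_l,a\rangle|)$ for all $\theta$ and $a$.*
- **Part 2.** *For every $\theta$, $\|\partial g(\theta,a)\|_{L^2}\lesssim1$ and $|\mathbb E_a\partial g(\theta,a)|\lesssim n^{-50}$.*
- **Part 3.** *$\|\partial g(Wq,a)-\partial g^\circ(Wq,a)\|_{L^4}\lesssim n^{-50}$.*

*Proof.* Let $g^1:=\zeta(|\theta|^2/(4\beta^2))g^\circ$. By the product rule, each of $|\partial g|$, $|\partial g^\circ|$ and $|\partial g^1|$ is at most
$$O(1)\cdot(1+w)(1+|\theta|)^p\prod_l(1+|\langle u_l,a\rangle|).$$
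Since $\mathbb E_aw^r=e^{r(r-1)|\theta|^2/2}$, this expression has $L^8$ norm $\lesssim1$ for fixed $|\theta|\le3\beta$. By (2), the same holds for $\theta=Wq$.

**Proof of Part 1.** The function $g$ vanishes for $|\theta|\ge3\beta$. The terms that contain $w$ vanish unless $|\langle\theta,a\rangle|\le2\tau$, and then $w\le R$.

**Proof of Part 2.** We may assume $|\theta|\le3\beta$, so the $L^2$ bound is already proved. We have $\mathbb E_a\partial g^1=0$. Also $\partial g=\partial g^1$ unless $|\langle\theta,a\rangle|\ge\tau$, an event of probability at most $2n^{-500}$. Apply Hölder's inequality.

**Proof of Part 3.** The two derivatives agree unless $|\theta|\ge2\beta$ or $|\langle\theta,a\rangle|\ge\tau$. This has probability at most $3n^{-500}$. Apply Hölder's inequality again. ∎

### 5.2 Upper Bounds

Let $E_j$ be row $j$ of $E$, and put $f_j:=\sqrt n(\mathrm{att}(\theta_j)-\theta_j+E_j)$. Then
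$$b_j=Y_*^\top(Wa_j+n^{-1/2}f_j). \tag{3}$$

**Lemma 5.2.** *The following hold whp.*

- **Part 1.** *For all $\theta$ and $p\le3$, $\|\nabla^pG(\theta)\|+\|\nabla^pG_>(\theta)\|\lesssim\sqrt d$.*
- **Part 2.** *For all $\theta$ and $p\le2$, $\|\nabla^pf(\theta)\|\lesssim\sqrt d$. Moreover $|f-\nabla G|+\|\nabla f-\nabla^2G\|\lesssim d/\sqrt n$ everywhere.*
- **Part 3.** *For all $j$, $f_j=f(\theta_j)+\sqrt nE_j$ and $|f_j-\nabla G(\theta_j)|\lesssim\sqrt{d/n}$.*

*Proof.* **Proof of Part 1.** Take an $n^{-3}$-net of the ball $|\theta|\le3\beta$ and a constant-mesh net of directions. Together they have $e^{O(d\log n)}$ points. Apply Fact 4.3 to $\partial g(\theta,a_i)$ with $s=O(d\log n)$ and $H\lesssim R$. Lemma 5.1 and (1) give the bound on the net. Part 1 of Lemma 5.1 bounds the next derivative by $\lesssim\sqrt nRd^2\lesssim n^2$, which extends the bound to all $\theta$.

**Proof of Part 2.** By Part 1, $n^{-1/2}G$ and its first two derivatives are $\lesssim\sqrt{d/n}$. In particular the denominator of $f$ is at least $1/2$. The quotient rule gives all the claims.

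**Proof of Part 3.** Whp, $|\theta_j|<2\beta$ and $|\langle\theta_j,a_i\rangle|<\tau$ for all $i$ and $j$. This follows from (2), from the Gaussian tail bound when $i\ne j$, and from Part 3 of Fact 4.2 when $i=j$. So near $\theta_j$,
$$1+n^{-1/2}G(\theta)=e^{-|\theta|^2/2}\cdot\frac1n\sum_ie^{\langle\theta,a_i\rangle}.$$
Taking the gradient of the logarithm gives $f(\theta_j)=\sqrt n(\mathrm{att}(\theta_j)-\theta_j)$.

Now condition on $a_j$, and apply Fact 4.3 with $s=20\log n$ to the terms $i\ne j$ of $G(\theta_j)$. The term $i=j$ is $\lesssim R/\sqrt n$. Hence $|G(\theta_j)|\lesssim1$ for all $j$, whp. Therefore $|f(\theta_j)-\nabla G(\theta_j)|\lesssim\sqrt{d/n}$, and $\sqrt n|E_j|$ is smaller still. ∎

### 5.3 Averaged Derivatives

Put $\mu:=\nabla G(0)$ and $T:=\nabla^3G(0)$. Explicitly,
$$\mu=n^{-1/2}\sum_ia_i,\qquad T[u,v]=n^{-1/2}\sum_i\big(\langle u,a_i\rangle\langle v,a_i\rangle-\langle u,v\rangle\big)a_i-\langle\mu,u\rangle v-\langle\mu,v\rangle u. \tag{4}$$
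Their averaged versions are $\bar\mu:=\mathbb E_q\nabla G(Wq)$ and $\bar T:=\mathbb E_q\nabla^3G(Wq)$.

**Lemma 5.3.** *The following hold whp.*

- **Part 1.** *$|\mu|\ge\sqrt d/2$, and $\|T\|\le C_0\sqrt d$ for an absolute constant $C_0$.*
- **Part 2.** *$|\bar\mu-\mu|+\|\bar T-T\|\lesssim\eta\sqrt d$.*

*Proof.* **Proof of Part 1.** The vector $\mu$ is standard Gaussian. For $T$, apply Fact 4.3 on a net, with $H=O(1)$ and $s=O(d)\le\sqrt n$.

**Proof of Part 2.** Let $\partial$ have order $1$ or $3$, and let $\xi(a):=\mathbb E_q\partial g(Wq,a)-\partial g(0,a)$. By Lemma 5.1, $\|\xi\|_{L^r}\lesssim Rr^{3/2}$ and $|\mathbb E\xi|\lesssim n^{-50}$.

To bound $\|\xi\|_{L^2}$, Part 3 of that lemma lets us replace $g$ by $g^\circ$. Since $\mathbb E_aw(\theta,a)w(\theta',a)=e^{\langle\theta,\theta'\rangle}$, the second moment then equals
$$\mathbb E\,[k(\theta,\theta')-k(\theta,0)-k(0,\theta')+k(0,0)],\qquad k(\theta,\theta'):=\partial\partial'e^{\langle\theta,\theta'\rangle}.$$
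Here $\theta=Wq$, $\theta'=Wq'$, and $\partial'$ acts on $\theta'$. The function $k$ is $e^{\langle\theta,\theta'\rangle}$ times a polynomial in the numbers $\langle u_l,\theta\rangle$ and $\langle u_l,\theta'\rangle$, with bounded degree and coefficients. By (2), each of the four expectations is within $\lesssim d^{-1/2}$ of $k(0,0)$. So $\|\xi\|_{L^2}\lesssim d^{-1/4}$. Apply Fact 4.3 on a net with $s=O(d)$, and use (1). ∎

## 6 Extracting a Product from the Output

Section 6.1 handles the fact that the same tokens serve as queries and as keys. Section 6.2 constructs the two products.

### 6.1 Empirical Moments

Let $F(q):=\nabla G(Wq)-\bar\mu$.

**Lemma 6.1.** *Whp, for $p=0,1,2$,*
$$\Big\|\frac1n\sum_ja_j^{\otimes p}\otimes(f_j-\bar\mu)-\mathbb E_q[q^{\otimes p}\otimes F(q)]\Big\|\lesssim R\sqrt{d/n}.$$

*Proof.* By Part 3 of Lemma 5.2 and $\|A\|\le2\sqrt n$, replacing $f_j-\bar\mu$ by $F(a_j)$ costs $\lesssim\sqrt{d/n}$. Define
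$$h(x,y):=\nabla g(Wx,y)-\mathbb E_q\nabla g(Wq,y),\qquad k(x,y):=x^{\otimes p}\otimes h(x,y)-\mathbb E_q[q^{\otimes p}\otimes h(q,y)].$$
The tensor to be bounded is now $n^{-3/2}\sum_{i,j}k(a_j,a_i)$.

Lemma 5.1 gives $|h(x,a_j)|\lesssim R\sqrt d$ for all $x$. So the terms with $i=j$ contribute $\lesssim R\sqrt{d/n}$. The same holds for the diagonal terms of $n^{-3/2}\sum_{i,j}k(a'_j,a_i)$. By Fact 4.5, it suffices to bound this last sum, which equals
$$\frac1n\sum_j(a_j')^{\otimes p}\otimes F(a'_j)-\mathbb E_q[q^{\otimes p}\otimes F(q)].$$

Condition on an $A$ that satisfies Lemma 5.2. Then $F$ is centered and has Lipschitz constant $\lesssim\sqrt d\,\|W\|\lesssim1$. Hence $\|\langle z,F(q)\rangle\|_{L^r}\lesssim\sqrt r$ for unit $z$ and all $r\ge2$. By Hölder's inequality, Fact 4.3 applies with $H\lesssim1$. Taking $s=O(d)$ on a net gives the bound $\lesssim\sqrt{d/n}$. ∎

### 6.2 The Two Products

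Fit $b_j=b_0+Sa_j+e_j$ by ordinary least squares over $j\in[n]$, with intercept $b_0$, slope $S$ and residuals $e_j$. Define
$$\mu':=\sqrt n\,S^{-1}b_0,\qquad x\star y:=\frac1{\sqrt{nd}}S^{-1}\sum_j\langle x,a_j\rangle\langle y,a_j\rangle e_j,\qquad u\bullet v:=\frac{T[u,v]}{\sqrt d}. \tag{5}$$
All three are computable from $A$ and $B$.

**Lemma 6.2.** *Whp, $S$ is invertible and there is a matrix $N$ with the following properties.*

- **Part 1.** *$\|N-W\|\lesssim n^{-1/2}$.*
- **Part 2.** *$|N\mu'-\mu|\lesssim\eta\sqrt d$.*
- **Part 3.** *For all $x$ and $y$, $|N(x\star y)-Nx\bullet Ny|\le\eta_1|Nx||Ny|$, where $\eta_1\lesssim\eta$.*

*Proof.* **Proof of Parts 1 and 2.** Let $f_j-\bar\mu=N_0+N_1a_j+\rho_j$ be the least squares fit on the same design. We have $\mathbb EF=0$. Gaussian integration by parts gives $\mathbb E[F(q)q^\top]=\mathbb E[\nabla^2G(Wq)]W$, which has norm $\lesssim1$. Lemma 6.1 for $p=0,1$ and the normal equations yield $|N_0|+\|N_1\|\lesssim1$.

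Put $N:=W+n^{-1/2}N_1$. Since $\|W^{-1}\|\le\kappa\sqrt d$, estimate (1) gives
$$\|N^{-1}\|\le2\kappa\sqrt d,\qquad \|WN^{-1}-I\|\lesssim\eta. \tag{6}$$
By (3) and the linearity of least squares,
$$S=Y_*^\top N,\qquad b_0=n^{-1/2}Y_*^\top(\bar\mu+N_0),\qquad e_j=n^{-1/2}Y_*^\top\rho_j.$$
So $S$ is invertible and $N\mu'=\bar\mu+N_0$. Part 2 now follows from Lemma 5.3.

**Proof of Part 3.** Since $\sum_j\rho_j=0$, we have $\sqrt d\,N(x\star y)=\widehat T[x,y]$, where
$$\widehat T:=\frac1n\sum_j(a_ja_j^\top-I)\otimes(f_j-\bar\mu-N_0-N_1a_j).$$
By Fact 4.3, the averages of $a_ja_j^\top-I$ and of $(a_ja_j^\top-I)\otimes a_j$ have norm $O(\sqrt{d/n})$. So the terms with $N_0$ and $N_1$ contribute $\lesssim\sqrt{d/n}$.

For the other terms we use Lemma 6.1 and Stein's identity,
$$\mathbb E_q\big[(\langle x,q\rangle\langle y,q\rangle-\langle x,y\rangle)F(q)\big]=\bar T[Wx,Wy].$$
This gives $|\widehat T[x,y]-\bar T[Wx,Wy]|\lesssim R\sqrt{d/n}\,|x||y|$. By (6) and Lemma 5.3,
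$$|\widehat T[x,y]-T[Nx,Ny]|\lesssim\big(\kappa^2d\cdot R\sqrt{d/n}+\eta\sqrt d\big)|Nx||Ny|.$$
By (1), the bracket is $\lesssim\eta\sqrt d$. ∎

## 7 Computing an Initial Point

Section 7.1 generates a basis from $\mu$. Section 7.2 tracks the parallel basis generated from $\mu'$. Section 7.3 recovers $W$ approximately from the two.

### 7.1 Generating a Basis

Define integers $1=r_0<r_1<\dots<r_h=4d$ backwards from $4d$. Given $r_{t+1}\ge2$, let $r_t$ be the least positive $r$ with $1+r(r+1)/2\ge r_{t+1}$. Minimality gives $r_t\le2\sqrt{r_{t+1}}$. Hence $h\le\log_2\log_2d+O(1)$ and $r_{h-1}\le d/20$.

List the pairs $k\le l$ in the order $(1,1),(1,2),(2,2),(1,3),\dots$, and call them $(k_s,l_s)$ for $s=2,3,\dots$. Then $l_s\le r_t$ whenever $s\le r_{t+1}$.

**Definition 7.1 (Parallel bases).** Start with $V_0:=[\mu/|\mu|]$ and $V_0':=[\mu'/|\mu|]$. Write $v_k$ and $v'_k$ for the columns of $V_t$ and $V_t'$. Round $t=0,\dots,h-1$ has three steps.

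1. Let $U_t$ and $U_t'$ have the columns $v_{k_s}\bullet v_{l_s}$ and $v'_{k_s}\star v'_{l_s}$, respectively, for $r_t<s\le r_{t+1}$.
2. Put $\widetilde U_t:=U_t-V_tV_t^\top U_t$ and $\widetilde U'_t:=U'_t-V'_tV_t^\top U_t$.
3. Choose an orthonormal basis $Q_t$ of the range of $\widetilde U_t$ by a fixed rule. Put $V_{t+1}:=[V_t,Q_t]$ and $V'_{t+1}:=[V'_t,\widetilde U'_t\widetilde U_t^\dagger Q_t]$.

**Lemma 7.2.** *Whp, every $\widetilde U_t$ has rank $\min(r_{t+1},d)-r_t$ and satisfies $\|\widetilde U_t^\dagger\|\le4$. In particular, $V_h$ is a $d\times d$ orthogonal matrix.*

*Proof.* We first claim that whp every polynomial $\pi$ of degree at most two satisfies
$$\frac1n\sum_i\pi(a_i)^2\ge\frac12\mathbb E\pi(a)^2. \tag{7}$$
Let $\psi(a)$ list an orthonormal basis of these polynomials. By Part 4 of Fact 4.2, $\|\mathbb E(\psi\psi^\top)^2\|=O(d^2)$. Since $n/d^2\ge d^\gamma$, Fact 4.4 proves (7).

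Suppose the rounds before $t$ succeeded. Define the following vectors in $\mathbb R^n$:
$$\phi_1:=n^{-1/2}\mathbf 1_n,\qquad \phi_s:=n^{-1/2}\big((Av_{k_s})\circ(Av_{l_s})-\langle v_{k_s},v_{l_s}\rangle\mathbf 1_n\big)\quad(2\le s\le r_{t+1}).$$
They are evaluations of mutually orthogonal polynomials of norm at least one. So on the event (7), their Gram matrix is $\succeq I/2$.

Let $\Phi$ have the columns $\phi_s$ with $r_t<s\le r_{t+1}$. Let $P_1$ project onto the orthogonal complement of $\phi_1,\dots,\phi_{r_t}$, and let $P_2:=I-V_tV_t^\top$. By (4), the vector $v_{k_s}\bullet v_{l_s}$ equals $d^{-1/2}A^\top\phi_s$ modulo $v_{k_s}$ and $v_{l_s}$. Thus $P_2A^\top\phi_s=0$ for $s\le r_t$, and
$$\widetilde U_t=d^{-1/2}P_2A^\top\Phi=d^{-1/2}(P_1AP_2)^\top\Phi.$$

Reveal $A^\top\phi_s$ for $s\le r_t$ and the columns of $AV_t$, in the order in which they are constructed. Each revealed quantity is a linear function of $A$ chosen from the earlier ones. They determine $P_1$, $P_2$ and $\Phi$. Conditionally on them, the component of $A$ orthogonal to all revealed functionals is still standard Gaussian. That component is $P_1AP_2$.

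In an orthonormal basis of the range of $P_2$, the matrix $\widetilde U_t$ therefore has the conditional law of
$$d^{-1/2}\,\Omega\,(\Phi^\top P_1\Phi)^{1/2},$$
where $\Omega$ is a $(d-r_t)\times(r_{t+1}-r_t)$ standard Gaussian matrix. Whether the Gram matrix is $\succeq I/2$ is determined by the revealed data. When it is, its Schur complement $\Phi^\top P_1\Phi$ is also $\succeq I/2$.

We have $r_t\le d/20$, and either $r_{t+1}\le d/20$ or $r_{t+1}=4d$. In both cases, Part 2 of Fact 4.2 shows that all singular values of $\Omega$ are at least $\sqrt d/2$, except with probability $2e^{-d/200}$. A union bound over the rounds finishes the proof. ∎

### 7.2 Error Propagation

**Lemma 7.3.** *Whp, $\|NV'_h-V_h\|_F\lesssim\eta\sqrt d$.*

*Proof.* Put $\Delta_t:=NV'_t-V_t$ and $\delta_t:=\|\Delta_t\|_F/\sqrt{r_t}$. Lemmas 5.3 and 6.2 give $\delta_0\lesssim\eta$.

Suppose $\delta_t\le1$, so that $\|NV_t'\|_F\le2\sqrt{r_t}$. By the same two lemmas,
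$$|N(v'_k\star v'_l)-v_k\bullet v_l|\le\eta_1|Nv'_k||Nv'_l|+C_0|Nv'_k-v_k||Nv'_l|+C_0|Nv'_l-v_l|.$$
Taking the $\ell_2$ norm over all $k,l\le r_t$ gives $\|NU'_t-U_t\|_F\le(4\eta_1+3C_0\delta_t)r_t$.

Next, for a unit vector $x\in\mathbb R^{r_t}$, the matrix $(\langle V_tx,v_k\bullet v_l\rangle)_{k,l\le r_t}$ has operator norm at most $C_0$. Its Frobenius norm is thus at most $C_0\sqrt{r_t}$, which shows $\|V_t^\top U_t\|\le C_0\sqrt{r_t}$. Hence
$$\|N\widetilde U'_t-\widetilde U_t\|_F\le\|NU'_t-U_t\|_F+\|\Delta_t\|_F\|V_t^\top U_t\|\le4(\eta_1+C_0\delta_t)r_t.$$

The new columns of $\Delta_{t+1}$ are $(N\widetilde U'_t-\widetilde U_t)\widetilde U_t^\dagger Q_t$. Lemma 7.2 and $r_t\le2\sqrt{r_{t+1}}$ now give
$$\delta_{t+1}\le(1+32C_0)\delta_t+32\eta_1.$$
Since $C_0$ is absolute, $(1+32C_0)^h=(\log d)^{O(1)}$. By induction, every $\delta_t$ is $\lesssim\eta$, and in particular below $1$. ∎

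### 7.3 Stable Inversion

The matrix $P:=V'_hV_h^\top$ approximates $N^{-1}$ only on average over directions, and it could be singular. We therefore set
$$W_0:=(P^\top P+\sqrt\eta\,d\,I)^{-1}P^\top. \tag{8}$$

**Lemma 7.4.** *Whp, $\|W_0-W\|_F\lesssim\eta^{1/4}$.*

*Proof.* By Lemma 7.3, $\|NP-I\|_F\lesssim\eta\sqrt d$. So there is a subspace $\mathcal S$ of codimension $k\lesssim\eta d$ on which $|NPx-x|\le\sqrt\eta\,|x|$. On this subspace, $|x|\le2\|N\||Px|\lesssim d^{-1/2}|Px|$. Hence all but $k$ singular values of $P$ are $\gtrsim\sqrt d$.

It follows that all but $k$ eigenvalues of $I-W_0P=\sqrt\eta\,d\,(P^\top P+\sqrt\eta\,d\,I)^{-1}$ are $\lesssim\sqrt\eta$. Intersect the span of the corresponding eigenvectors with $\mathcal S$. For $x$ in the intersection,
$$|(W_0-N)Px|\lesssim\sqrt\eta\,|x|\lesssim\sqrt{\eta/d}\,|Px|.$$
Since $P$ is injective on $\mathcal S$, the matrix $W_0-N$ has norm $\lesssim\sqrt{\eta/d}$ on a subspace of codimension at most $2k$. On the whole space its norm is $\lesssim\eta^{-1/4}d^{-1/2}$, by (8). Therefore
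$$\|W_0-N\|_F^2\lesssim\eta+k\eta^{-1/2}/d\lesssim\eta^{1/2}.$$
Finally, $\|N-W\|_F\lesssim\sqrt{d/n}\le\eta$. ∎

## 8 The Jacobian Is Well Conditioned

Section 8.1 treats one key, and Section 8.2 sums over the keys. Section 8.3 passes to finitely many queries.

For a pair $x=(\Delta,\Gamma)$ of $d\times d$ matrices, put $|x|^2:=\|\Delta\|_F^2+\|\Gamma\|_F^2$. For a scalar function $H(\theta)$, put
$$\mathcal D_xH(q):=d^{-1/2}\nabla^2H(Wq)\Delta q+\Gamma\nabla H(Wq).$$
Here $\Delta$ represents a change of $W$, and $\Gamma$ a change of the value matrix. Let $\mathcal P$ be the orthogonal projection in $L^2(q)$ that removes all polynomials of degree below $40$. It acts on each coordinate of a vector-valued function.

### 8.1 One Key

**Lemma 8.1.** *For all $x$, $\mathbb E_a\|\mathcal P\mathcal D_xg^\circ(\cdot,a)\|_{L^2(q)}^2\gtrsim|x|^2$.*

*Proof.* The Hermite expansion in $a$ is $g^\circ=\sum_{p\ge1}g_p$, where $g_p(\theta)=\sum_{|\alpha|=p}\mathrm{He}_\alpha(a)\theta^\alpha/\alpha!$. Different values of $p$ are orthogonal in $L^2(a)$. The function $\mathcal D_xg_p$ is homogeneous of degree $p-1$ in $q$.

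The top Hermite component of a homogeneous polynomial $\sum_\alpha c_\alpha q^\alpha$ has squared norm $\sum_\alpha c_\alpha^2\alpha!$. This equals $\mathbb E|\sum_\alpha c_\alpha z^\alpha|^2$ for a standard complex Gaussian vector $z$. So the quantity in the lemma is at least
$$\mathbb E_z\sum_{p\in\{41,42\}}\mathbb E_a|\mathcal D_xg_p(z)|^2. \tag{9}$$

Fix $z$ and put $t:=|Wz|$. Choose a unitary matrix $O$ with first column $Wz/t$, and let $\tilde g(s):=g_p(Os)$. For complex arguments, $\mathbb E_a\,g_p(\theta)\overline{g_p(\theta')}=(\sum_l\theta_l\overline{\theta'_l})^p/p!$, which is unitarily invariant. Hence $\tilde g(s)=\sum_{|\alpha|=p}\xi_\alpha s^\alpha/\sqrt{\alpha!}$, with the $\xi_\alpha$ orthonormal in $L^2(a)$.

Put $y:=d^{-1/2}O^{-1}\Delta z$ and $\widetilde\Gamma:=O^\top\Gamma\overline O$. At the point $s=(t,0,\dots,0)$, the chain rule gives
$$O^\top\mathcal D_xg_p(z)=\nabla^2\tilde g(s)\,y+\widetilde\Gamma\,\nabla\tilde g(s).$$
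Consider coordinate $l\ge2$ of this vector, and let $l'\ge2$.

- The variable $\xi_\alpha$ of the monomial $s_1^{p-2}s_ls_{l'}$ has a coefficient of modulus at least $t^{p-2}|y_{l'}|/\sqrt{(p-2)!}$.
- The variable of the monomial $s_1^{p-1}s_{l'}$ has coefficient $t^{p-2}\big(t\widetilde\Gamma_{ll'}+(p-1)y_1\mathbf 1_{l=l'}\big)/\sqrt{(p-1)!}$.

Let $\Gamma'$ be $\widetilde\Gamma$ without its first row and column. Orthonormality yields
$$\mathbb E_a|\mathcal D_xg_p(z)|^2\ge\frac{t^{2p-4}}{(p-1)!}\Big((d-1)\sum_{l'\ge2}|y_{l'}|^2+\|t\Gamma'+(p-1)y_1I_{d-1}\|_F^2\Big).$$
The matrices in the last term, for $p=41$ and $p=42$, differ by $y_1I_{d-1}$. So together they control both $y_1I_{d-1}$ and $t\Gamma'$. On the event $\mathcal E:=\{1/(2\beta)\le t\le2\beta\}$, the sum in (9) is therefore
$$\gtrsim d|y|^2+\|\Gamma'\|_F^2\ge|\Delta z|^2+\|\Gamma\|_F^2-4\beta^2\big(|\Gamma Wz|^2+|\Gamma^\top Wz|^2\big).$$

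The variable $t^2$ has mean $\|W\|_F^2\in[\beta^{-2},\beta^2]$ and variance at most $\beta^4/d$. So $\Pr[\mathcal E]\ge0.99$. Since $\mathbb E|\Delta z|^4\le2\|\Delta\|_F^4$, the Cauchy–Schwarz inequality gives $\mathbb E[\mathbf 1_{\mathcal E}|\Delta z|^2]\ge\|\Delta\|_F^2/2$. The subtracted term has expectation at most $8\beta^4\|\Gamma\|_F^2/d$. This proves the lemma. ∎

### 8.2 All Keys

**Lemma 8.2.** *With probability $1-O(d^{-20})$ over the tokens $a_i$ with $i>m$, we have $\|\mathcal P\mathcal D_xG_>\|_{L^2(q)}\gtrsim|x|$ for all $x$ simultaneously.*

*Proof.* Apply Part 3 of Lemma 5.1 to each partial derivative, and then Markov's inequality. Whp, replacing $g$ by $g^\circ$ changes $\mathcal D_xG_>$ by at most $n^{-20}|x|$ in $L^2(q)$, for all $x$. We make this replacement.

Define a $2d^2\times2d^2$ matrix $\mathcal K(a,a')$ by
$$x^\top\mathcal K(a,a')x':=\langle\mathcal P\mathcal D_xg^\circ(\cdot,a),\ \mathcal P\mathcal D_{x'}g^\circ(\cdot,a')\rangle_{L^2(q)}.$$
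We must show that $\frac1n\sum_{i,i'>m}\mathcal K(a_i,a_{i'})$ has least eigenvalue $\gtrsim1$.

**Diagonal terms.** With $\theta=Wq$, we have $\nabla g^\circ=w\cdot(a-\theta)$ and $\nabla^2g^\circ=w\cdot((a-\theta)(a-\theta)^\top-I)$. So
$$|\mathcal D_xg^\circ|\le d^{-1/2}w\cdot(|a-\theta|^2+d)(|\Delta q|+\|\Gamma\|).$$
By the Cauchy–Schwarz inequality in $q$,
$$\mathbb E\|\mathcal K(a,a)\|^2\le O(d^{-2})\cdot\mathbb E\big[w^4(|a-\theta|^2+d)^4\big]\lesssim d^2.$$
By Lemma 8.1, $\mathbb E\mathcal K(a,a)$ has least eigenvalue $\gtrsim1$. Since $n/d^2\ge d^\gamma$, Fact 4.4 gives the same bound for $\frac1n\sum_{i>m}\mathcal K(a_i,a_i)$, whp.

**Off-diagonal terms.** The kernel $\mathcal K$ has mean zero in each argument separately. Therefore
$$\mathbb E\Big\|\frac1n\sum_{i\ne i'}\mathcal K(a_i,a_{i'})\Big\|_F^2\le2\,\mathbb E\|\mathcal K(a,a')\|_F^2.$$
Each entry of $\mathcal K(a,a')$ is a sum of $d$ terms $\langle\mathcal P\psi_a,\mathcal P\psi'_{a'}\rangle$. Each of the functions $\psi_a(q)$ and $\psi'_a(q)$ is zero, a first partial derivative of $g^\circ$ at $(Wq,a)$, or $d^{-1/2}q_l$ times a second partial derivative.

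Let $k(q,q'):=\mathbb E_a\psi_a(q)\psi_a(q')$, and define $k'$ likewise. Then
$$\mathbb E\langle\mathcal P\psi_a,\mathcal P\psi'_{a'}\rangle^2=\langle(\mathcal P\otimes\mathcal P)k,\ (\mathcal P\otimes\mathcal P)k'\rangle_{L^2(q,q')}.$$
As in Lemma 5.3, $k=e^{\langle\theta,\theta'\rangle}\pi(q,q')$. Here $\pi$ is a polynomial of degree at most $3$ in $q$, with $\|\pi\|_{L^4}\lesssim1$.

Expand the exponential to degree $36$. The resulting polynomial has degree at most $39$ in $q$, so $\mathcal P\otimes\mathcal P$ removes it. The remainder is at most $|\pi|\,|\langle\theta,\theta'\rangle|^{37}e^{|\langle\theta,\theta'\rangle|}$. By (2), its $L^2$ norm is $\lesssim d^{-37/2}$. The same holds for $k'$. Hence
$$\mathbb E\|\mathcal K(a,a')\|_F^2\lesssim d^4\cdot d^2\cdot d^{-37}=d^{-31}.$$
By Markov's inequality, the off-diagonal sum has norm at most $1/d$, except with probability $d^{-20}$. ∎

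### 8.3 Finitely Many Queries

Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto the complement of the columns of $[\mathbf 1_m,A_{[m]},B_{[m]}]$. For $Z\in\mathbb R^{d\times d}$, let $\mathcal F(Z)\in\mathbb R^{m\times d}$ have the rows $f(Za_j)/\sqrt{md}$ for $j\le m$. Its derivative $\mathcal J_Z$ sends $\Delta$ to the matrix with rows $\nabla f(Za_j)\Delta a_j/\sqrt{md}$. Norms of such maps are taken with respect to the Frobenius norm.

**Lemma 8.3.** *There is a constant $C_1=C_1(\gamma)$ for which the following holds. Put $K:=\Lambda^{C_1}$ and $m:=\lceil64K^8d\rceil$. With probability $1-O(d^{-20})$, for all $\Delta$ and $Z$:*

- **Part 1.** *$\|\Pi\mathcal J_W\Delta\|_F\ge\|\Delta\|_F/K$.*
- **Part 2.** *$\|\mathcal J_Z\|\le K$.*
- **Part 3.** *$\|\mathcal J_Z-\mathcal J_W\|\le K(\sqrt{d/m}+\|Z-W\|_F)$.*

*Proof.* No exponent hidden in $\lesssim$ below depends on $C_1$. So it suffices to prove each part with $\lesssim$ in place of the factor $K$, and then take $C_1$ large.

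**Proof of Part 1.** Condition on tokens $a_i$, $i>m$, for which Lemma 8.2 and the bound on $G_>$ in Lemma 5.2 hold. Extend $x=(\Delta,\Gamma)$ to $\bar x=(x,\ell_0,\ell_1)$, where $\ell_0\in\mathbb R^d$ and $\ell_1\in\mathbb R^{d\times d}$. Define a linear map $\varphi(q)$ by
$$\varphi(q)\bar x:=\mathcal D_xG_>(q)-\Gamma\,\mathbb E_{q'}\nabla G_>(Wq')+\ell_0+\ell_1q.$$
It satisfies three estimates:
$$\|\varphi(q)\|\lesssim\sqrt d+|q|,\qquad \|\varphi\bar x\|_{L^4}\lesssim|\bar x|,\qquad \|\varphi\bar x\|_{L^2}\gtrsim|\bar x|.$$

The first is immediate from Lemma 5.2. For the second, the Hessian term is $\lesssim|\Delta q|$. Coordinate $l$ of $\Gamma\nabla G_>(Wq)$ has Lipschitz constant $\lesssim|\Gamma_{l,*}|$, so after centering its $L^4$ norm is $\lesssim|\Gamma_{l,*}|$. Minkowski's inequality sums these bounds to $\lesssim\|\Gamma\|_F$. The affine term is covered by Part 4 of Fact 4.2.

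For the third, $\mathcal P$ removes affine functions, so Lemma 8.2 gives $|x|\lesssim\|\varphi\bar x\|_{L^2}$. The triangle inequality and the second estimate then give
$$|(\ell_0,\ell_1)|=\|\ell_0+\ell_1q\|_{L^2}\lesssim\|\varphi\bar x\|_{L^2}+|x|\lesssim\|\varphi\bar x\|_{L^2}.$$

Thus $\mathbb E\varphi^\top\varphi$ has least eigenvalue $\gtrsim1$, and $\|\mathbb E(\varphi^\top\varphi)^2\|\lesssim d$. The tokens $a_1,\dots,a_m$ are independent of $G_>$. For large $C_1$, Fact 4.4 shows that whp, for all $x$ and all affine maps $\ell$,
$$\frac1m\sum_{j\le m}|\mathcal D_xG_>(a_j)+\ell(a_j)|^2\gtrsim|x|^2. \tag{10}$$

We now restore the first $m$ keys. By Part 1 of Lemma 5.1 and $\|A_{[m]}\|\le2\sqrt m$, the first two derivatives of $G-G_>$ are $\lesssim Rm/\sqrt n\lesssim K^8\eta$. With Lemma 5.2, this gives
$$|f_j-\nabla G_>(\theta_j)|+\|\nabla f(\theta_j)-\nabla^2G_>(\theta_j)\|\lesssim K^8\eta.$$
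Substituting $f_j$ and $\nabla f(\theta_j)$ changes each vector in (10) by $\lesssim K^8\eta|x|$, which is negligible. Hence
$$\frac1m\sum_{j\le m}\big|d^{-1/2}\nabla f(\theta_j)\Delta a_j+\Gamma f_j+\ell(a_j)\big|^2\gtrsim\|\Delta\|_F^2.$$
By (3) and the invertibility of $Y_*$, the matrices with rows $(1,a_j,b_j)$ and $(1,a_j,f_j)$ have the same column space. So the minimum of the left side over $\Gamma$ and $\ell$ is exactly $\|\Pi\mathcal J_W\Delta\|_F^2$.

**Proof of Part 2.** Combine $\|\nabla f\|\lesssim\sqrt d$ with $\|A_{[m]}\|\le2\sqrt m$.

**Proof of Part 3.** Put $\lambda_j:=\min(1,|(Z-W)a_j|^2)$. By Lemma 5.2, $\|\nabla f(Za_j)-\nabla f(Wa_j)\|^2\lesssim d\lambda_j$. Hence
$$\|\mathcal J_Z-\mathcal J_W\|^2\lesssim\frac1m\Big\|\sum_{j\le m}\lambda_ja_ja_j^\top\Big\|.$$
By Part 2 of Fact 4.2 and a union bound, whp every $\mathcal I\subseteq[n]$ satisfies $\|\sum_{j\in\mathcal I}a_ja_j^\top\|=O(d+|\mathcal I|\log n)$.

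The vector $\lambda\in[0,1]^m$ has sum at most $s:=\lceil4m\|Z-W\|_F^2\rceil$. It is therefore a convex combination of indicators of sets of size at most $s$. So the right side above is $\lesssim(d+s)/m\lesssim d/m+\|Z-W\|_F^2$. ∎

## 9 Analysis of Algorithm 1

Section 9.1 proves convergence, and Section 9.2 proves the main theorem. Section 9.3 shows that the noise must be small for any method to recover $X_*$.

> **Algorithm 1.** Input: $A$, $B$, $\beta$ and $\epsilon\in(0,1/2)$. Take $K$ and $m$ from Lemma 8.3.
>
> 1. *Regression.* Fit $B$ on $[\mathbf 1_n,A]$. This defines $\mu'$ and $\star$ by (5).
> 2. *Initial point.* Compute $V_h$ and $V_h'$ by Definition 7.1, and $W_0$ by (8).
> 3. *Descent.* For $\lceil2K^4\log(n^3/\epsilon)\rceil$ steps, set $W_{t+1}\gets W_t-K^{-2}\mathcal J_{W_t}^*\Pi\mathcal F(W_t)$. Call the result $\widehat W$.
> 4. *Output.* Return $\widehat X:=\widehat W^\top$ and $\widehat Y:=M(\widehat W)_{[m]}^\dagger B_{[m]}$.

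Here $\mathcal J^*$ is the adjoint, so Step 3 is gradient descent on $\frac12\|\Pi\mathcal F(Z)\|_F^2$.

### 9.1 Convergence

**Lemma 9.1.** *On the events of Lemmas 5.2, 7.4 and 8.3, for every $t$,*
$$\|W_t-W\|_F\le e^{-t/(2K^4)}+\sqrt n\,\|E\|_F.$$

*Proof.* The projection $\Pi$ annihilates the matrix with rows $f_j$. By Part 3 of Lemma 5.2, $\|\Pi\mathcal F(W)\|_F\le\sqrt n\|E\|_F/d$.

Put $\Delta_t:=W_t-W$ and $\bar{\mathcal J}:=\int_0^1\mathcal J_{W+s\Delta_t}\,ds$. Then
$$\Delta_{t+1}=(I-K^{-2}\mathcal J_{W_t}^*\Pi\bar{\mathcal J})\Delta_t-K^{-2}\mathcal J_{W_t}^*\Pi\mathcal F(W).$$
Parts 1 and 2 of Lemma 8.3 give $\|I-K^{-2}\mathcal J_W^*\Pi\mathcal J_W\|\le1-K^{-4}$.

Suppose $\|\Delta_t\|_F\le K^{-4}/8$. By Parts 2 and 3 of that lemma,
$$K^{-2}\|\mathcal J_{W_t}^*\Pi\bar{\mathcal J}-\mathcal J_W^*\Pi\mathcal J_W\|\le2(\sqrt{d/m}+\|\Delta_t\|_F)\le K^{-4}/2.$$
Therefore
$$\|\Delta_{t+1}\|_F\le(1-K^{-4}/2)\|\Delta_t\|_F+\sqrt n\|E\|_F/d.$$
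The last term is below $K^{-8}/16$, so the supposition persists. It holds at $t=0$ by Lemma 7.4. Sum the geometric series and use $2K^4\le d$. ∎

### 9.2 Main Result

**Theorem 9.2 (Main result).** *For every $\gamma\in(0,1]$ there are $c,C>0$ such that the following holds for the instances of Definition 4.1, with probability at least $1-d^{-10}$ over $A$.*

- **Part 1 (Accuracy).** *Each of the three quantities*
$$\|\widehat X-X_*\|_F,\qquad \|\widehat YY_*^{-1}-I\|_F,\qquad \|(\mathrm{Att}(\widehat X,\widehat Y)-B)Y_*^{-1}\|_F$$
*is at most $\epsilon+n^3\|E\|_F$. In particular, if $E=0$, then $\min L=0$ and $L(\widehat X,\widehat Y)\le\epsilon^2\|Y_*\|^2$.*
- **Part 2 (Time).** *Algorithm 1 uses at most $(e^{\beta^2}\log n)^C\,\mathcal T_{\rm mat}(n,d,d)\log(1/\epsilon)$ operations.*

*Proof.* All the events above hold together with probability $1-O(d^{-20})\ge1-d^{-10}$.

**Proof of Part 1.** Lemma 9.1 gives $\|\widehat W-W\|_F\le\epsilon n^{-3}+\sqrt n\|E\|_F$, which proves the first bound.

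The derivative of $\mathrm{att}$ is the covariance of a distribution on the tokens, so its norm is at most $4d$. Since $4d\|A\|\le n$, the matrix $\Xi:=M(\widehat W)-M(W)-E$ satisfies
$$\|\Xi\|_F\le\epsilon n^{-2}+2n^{3/2}\|E\|_F\le3n^{-2}.$$

We have $\sigma_{\min}(A_{[m]}W^\top)\ge\sqrt m/(2\kappa\sqrt d)$. Lemma 5.2 gives $\|M(W)_{[m]}-A_{[m]}W^\top\|\lesssim\sqrt{md/n}$, which is negligible in comparison by (1). Since $m\ge64d$ and $\kappa\le n^{1/4}$, we get $\sigma_{\min}(M(W)_{[m]})\ge2n^{-1/4}$. Hence $\sigma_{\min}(M(\widehat W)_{[m]})\ge n^{-1/4}$.

Now $BY_*^{-1}=M(\widehat W)-\Xi$. Therefore
$$\widehat YY_*^{-1}-I=-M(\widehat W)_{[m]}^\dagger\Xi_{[m]},\qquad (\mathrm{Att}(\widehat X,\widehat Y)-B)Y_*^{-1}=M(\widehat W)(\widehat YY_*^{-1}-I)+\Xi.$$
Also $\|M(\widehat W)\|\le2\sqrt{nd}\le2n^{3/4}$. So both matrices have Frobenius norm at most $3n\|\Xi\|_F\le\epsilon+n^3\|E\|_F$.

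**Proof of Part 2.** Step 1 costs $O(\mathcal T_{\rm mat}(n,d,d))$.

Step 2 never forms a 3-tensor. Each round computes $AV_t$ and $AV_t'$, and then at most $4d$ entrywise products of the columns of each. It multiplies these by $A^\top$ and by the transposed residual matrix, as in (4) and (5). The remaining work is on $O(d)\times O(d)$ matrices. So each of the $O(\log\log d)$ rounds costs $O(\mathcal T_{\rm mat}(n,d,d))$.

An iteration of Step 3 needs $G$, $\nabla G$ and one Hessian-vector product at each of $m$ points. The function $g(\theta,a)$ depends on $a$ only through $\langle\theta,a\rangle$. So this takes $O(1)$ matrix products with dimensions $m$, $d$ and $n$, plus $O(mn)$ scalar operations. The cost is $O((m/d)\mathcal T_{\rm mat}(n,d,d))$, which also covers applying $\Pi$ and Step 4.

Finally, $m/d=\Lambda^{O(1)}$, and the number of iterations is $\Lambda^{O(1)}\log(1/\epsilon)$. ∎

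### 9.3 Small Noise Is Necessary

We have not optimized the bound on $E$. However, recovery of $X_*$ requires polynomially small noise in each entry, even for prompts of arbitrary polynomial length.

**Proposition 9.3.** *Take $\beta=\kappa=1$ in Definition 4.1, but let $E$ have independent $N(0,\sigma^2)$ entries, independent of $A$. There is a constant $C=C(\gamma)$ for which the following holds. If $\sigma^2\ge(\log n)^C/d$, then for every estimator $\widehat X$ there are admissible weights on which $\|\widehat X-X_*\|_F\ge1/2$ with probability at least $1/2$.*

*Proof.* A Haar orthogonal matrix $O$ satisfies $\mathbb E(\mathrm{tr}\,O)^2=1$ and $\Pr[\mathrm{tr}\,O\ge d/2]\le e^{-\Omega(d^2)}$ [Mec19]. So the set $\{O:|\mathrm{tr}\,O|\le\sqrt d\}$ has measure at least $1/2$, while a Frobenius ball of radius $\sqrt d$ has measure $e^{-\Omega(d^2)}$. This set therefore contains $e^{\Omega(d^2)}$ matrices at pairwise distance at least $\sqrt d$. Pick $O$ uniformly among them, and put $X_*=O/\sqrt d$ and $Y_*=O^\top$.

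Given $A$ and $O$, the matrix $B$ is Gaussian with mean $M(W)O^\top$ and entrywise variance $\sigma^2$. Compare it with the Gaussian of the same variance and mean $AX_*Y_*=A/\sqrt d$, which does not depend on $O$. The Kullback–Leibler divergence is $\|M(W)-AW^\top\|_F^2/(2\sigma^2)$.

By Lemma 5.2, applied without noise, the numerator is $\lesssim d$ whp. It is always at most $4n\max_i|a_i|^2$, so its expectation is $\lesssim d$. The mutual information between $O$ and $(A,B)$ is therefore $\lesssim d/\sigma^2$. For large $C$ this is a small fraction of $d^2$, and Fano's inequality gives the claim. ∎
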